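# Non-stationary Online Learning with Non-fading Memory and Max-plus Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization in which a decision may affect every later loss without any decay. We assume only that the cumulative loss is convex and Lipschitz, and that the past changes the total loss of any interval by a bounded amount. Finite-buffer networks and perishable inventories lead to losses of this kind, which analyses based on finite memory or contraction do not cover. We determine the minimax dynamic policy regret in all problem parameters, up to a factor of $O(\log^2T)$. In dimension $d$, against comparators of path length $P_T$, it is
$$\widetilde\Theta\Big(\min\big\{d^{1/4}\sqrt{T(1+P_T)},\ T^{2/3}(1+P_T)^{1/3}\big\}\Big).$$
So the square-root rate of finite memory survives in every fixed dimension, but it is no longer dimension-free. The algorithm is a deterministic switching-cost-aware ensemble. Its base-learners play the mean of a random sequence that rarely switches and still tracks a drifting comparator. We then obtain the same rate for max-plus systems with adversarial inputs when only the binding constraints are observed, with no dependence on the number of states.

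## 1. Introduction

In Online Convex Optimization (OCO) with memory, a player chooses $w_t$ from a convex set $\mathcal W\subseteq\mathbb R^d$ and suffers a loss that also depends on earlier decisions. Performance in changing environments is measured by the *dynamic policy regret*
$$\text{D-Regret}_T(v_{1:T})=\sum_{t=1}^Tf_t(w_{1:t})-\sum_{t=1}^Tf_t(v_{1:t}),$$
where the comparators have path length $P_T=\sum_{t\ge2}\|v_t-v_{t-1}\|$. For finite memory, Zhao, Yan, Wang and Zhou (2023) obtained the optimal rate $O(\sqrt{T(1+P_T)})$. They convert memory into a switching cost and run an ensemble that charges each base-learner for its own movement. The result extends to stable linear systems, whose memory decays geometrically and can be truncated.

Many systems do not forget. Consider a product that expires after two periods, faces no demand, and is restocked to level one from the second period on. If the first stock level is one, waste occurs in every even period. If it is zero, waste occurs in every later odd period. The first decision thus changes the waste of *every* later period by one unit, yet it changes the *total* waste of any interval by at most one unit. Blocking patterns in queueing networks can persist in the same way.

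For a one-dimensional stochastic inventory problem, Agrawal and Jia (2019) showed that such bounded influence, together with convexity, can replace fast mixing. They suggested that the principle should also apply to queueing. To our knowledge, its adversarial counterpart has remained open:

> *What is the optimal regret when memory is bounded in total but does not fade, and can it be attained from the observed trajectory alone?*

The difficulty is that an arbitrarily small move may now have a memory cost of constant order, so moving slowly no longer suffices. We keep the architecture of Zhao et al., but measure switching cost by the probability that a virtual random sequence changes its value. Our contributions are as follows.

- We give an algorithm that attains the rate in the abstract without knowing $P_T$ (Theorem 6).
- We prove a matching lower bound, which holds already for max-plus systems with two states (Theorem 7).
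- We extend the upper bound to censored feedback (Theorem 9). This yields square-root dynamic regret for finite-buffer networks and for perishable inventory with waste costs, under arbitrary input sequences (Corollaries 10 and 11).

These results concern regret. We do not claim that the algorithm runs in polynomial time.

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 present the results, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

**OCO with Memory.** Blocking gives $O(T^{2/3})$ regret (Merhav et al., 2002; see also Arora, Dekel and Tewari, 2012). Anava, Hazan and Mannor (2015) obtain $O(\sqrt T)$ for finite memory. Infinite memory has been handled under strong stability (Agarwal et al., 2019), bounded effective memory capacity (Kumar, Dean and Kleinberg, 2023), and contractive perturbations (Lin et al., 2023). Each of these conditions makes old decisions fade. The movement-regularized ensemble of Zhao et al. (2023) also appears in Zhang, Jiang, Lu and Yang (2021).

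**Learning with Few Switches.** Rarely switching expert algorithms (Kalai and Vempala, 2005; Geulen, Vöcking and Winkler, 2010) have been applied to stateful problems by Abbasi-Yadkori et al. (2013) and Emek et al. (2020). Run on a net of $\mathcal W$, they would give $\widetilde O(\sqrt{dT})$ static regret in our full-information model. Lazy OCO was studied by Sherman and Koren (2021). Agarwal, Kale, Singh and Thakurta (2024) obtain static regret $\widetilde O(\sqrt T+\sqrt d\,T/S)$ with $S$ switches for memoryless convex losses. Our factor $d^{1/4}$ reflects the same trade-off.

**Discrete-event Systems and Inventory.** Max-plus models are treated by Baccelli et al. (1992). Our feedback model is that of infinitesimal perturbation analysis (Ho and Cao, 1991). Regret bounds for stateful inventory costs typically assume stationary demand (Zhang, Chao and Shi, 2018; Agrawal and Jia, 2019) or piecewise-stationary demand (Amiri, Sinclair and Udenio, 2026). In the adversarial model of Hihat et al. (2023) and Pineci and Xu (2026), leftover stock constrains the decision, but the loss depends only on the current stock level. This excludes the cost of expired stock.

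**More Discussions.** Three of our tools have precedents. Noisy proximal steps at geometrically shrinking scales resemble the localization method of Feldman, Koren and Talwar (2020). Our potential is a work function (Borodin, Linial and Saks, 1992), and averaging its perturbed minimizers is inspired by Sellke (2020). Dyadic bookkeeping is familiar from continual counting (Dwork et al., 2010). The new steps are a release schedule that preserves convexity (Lemma 2) and a sampler that is stable in total variation and loses nothing when its potential is clipped (Lemma 3).

## 3. Preliminaries

**Problem Setup.** The domain $\mathcal W\subseteq\mathbb R^d$ is compact and convex, contains $0$, and has Euclidean diameter at most $D$. In round $t$ the player chooses $w_t\in\mathcal W$, and then $f_t:\mathcal W^t\to\mathbb R$ is revealed. For an interval $I$, write $f_I(w_{1:T})=\sum_{t\in I}f_t(w_{1:t})$, and let $F_t=f_{[1,t]}$.

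**Assumption 1 (convex Lipschitz cumulative loss).** Each $F_t$ is convex on $\mathcal W^t$ and satisfies $|F_t(w_{1:t})-F_t(w'_{1:t})|\le G\sum_{s\le t}\|w_s-w_s'\|$.

**Assumption 2 (bounded influence).** If two sequences agree on an interval $I$, then their values of $f_I$ differ by at most $B$.

The individual losses $f_t$ need not be convex. The player knows $T,G,D$ and $B$.

**The Rate.** Put
$$\ell=\lfloor\log_2T\rfloor+1,\qquad b=\frac B{GD},\qquad M=1+\frac{P_T}D\in[1,T],$$
and define
$$\mu=1+\min\Big\{b\sqrt d,\ (b^2T/M)^{1/3}\Big\},\qquad \mathcal R_T(P_T)=GD\min\big\{T,\sqrt{\mu MT}\big\}.$$
The function $\mathcal R_T$ is nondecreasing. By Assumption 1, regret never exceeds $GDT$, so upper bounds need proof only when $\mu M\le T$. If $b>T/M$, both terms in the minimum defining $\mu$ exceed $T/M$. Otherwise both are at least $b$. Hence
$$\mu M\le T\quad\Longrightarrow\quad 1+b\le\mu\le T\ \text{ and }\ B\le\mathcal R_T(P_T).\tag{1}$$

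**Unary Interval Loss.** Let $\tilde f_I(w)$ be the value of $f_I$ on the sequence that equals $0$ before $I$ and $w$ on $I$. This function is convex, $G|I|$-Lipschitz, and known when $I$ ends. By Assumption 2,
$$|f_I(u_{1:T})-\tilde f_I(w)|\le B\qquad\text{whenever }u_t=w\text{ for all }t\in I.\tag{2}$$

## 4. OCO with Non-fading Memory

### 4.1 A Gentle Start: blocking with known path length

Split time into blocks of length $n$ and play one point per block. Update this point by projected online gradient descent (OGD) on the losses $\tilde f_I$ of the blocks, with step size $\eta$.

**Theorem 1.** *Suppose $\hat M\le M\le2\hat M$. Under Assumptions 1 and 2, blocked OGD with $n=1+\lfloor(b^2T/\hat M)^{1/3}\rfloor$ and $\eta=\frac DG\sqrt{\hat M/(nT)}$ satisfies*
$$\text{D-Regret}_T(v_{1:T})\le9GD\sqrt{\big(1+(b^2T/M)^{1/3}\big)MT}.$$

This is the classical blocking argument. It will turn out to be optimal only in high dimension.

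### 4.2 Challenge: small moves, irregular losses and drifting comparators

Three obstacles stand between Theorem 1 and a square-root rate.

1. A displacement $\delta$ held for $n$ rounds can alter the future by $\min\{B,Gn\delta\}$. Memory must therefore be paid for per switch, however small the switch is.
2. The unary losses $f_t(w,\dots,w)$ may be non-convex, and their Lipschitz constants may grow with $t$.
3. A rarely switching learner must follow a comparator that moves in every round. Rounding the comparator to a piecewise-constant one and applying a tracking-experts bound gives only $T^{2/3}$.

### 4.3 Algorithmically Enforcing Rare Switches: a proximal cascade

**Surrogate Loss.** Split time into epochs of length $n$, and number the rounds of an epoch $1,2,\dots$. For a dyadic interval $I$ of these rounds with halves $I',I''$, define the *defect*
$$e_I=\tilde f_I-\tilde f_{I'}-\tilde f_{I''}.$$
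For a singleton, let $e_I=\tilde f_I$. Each defect is released evenly over $|I|$ rounds, starting when it becomes known:
$$\alpha_t(I)=\min\Big\{1,\frac{(t+1-\max I)^+}{|I|}\Big\},\qquad H_t=\sum_I\alpha_t(I)\,e_I,\qquad \phi_t=H_t-H_{t-1}.$$

**Lemma 2.** *Each $H_t$ is convex, and each $\phi_t$ is $2\ell G$-Lipschitz. If $u_{1:T}$ equals $w$ on an interval $I$ contained in one epoch, then*
$$\Big|f_I(u_{1:T})-\sum_{t\in I}\phi_t(w)\Big|\le4\ell B.$$

The problem has become memoryless, with Lipschitz losses, convex partial sums within each epoch, and a fixed price per switch.

**Proximal Cascade.** Let $r_j=2^{-j}D$ and $\gamma_j=r_j/(nG)$ for $j=0,\dots,\ell$. Let $\xi,\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball. Given a continuous convex $W:\mathcal W\to\mathbb R$, set $U_\ell=W$, extended by $+\infty$ outside $\mathcal W$. Define backwards
$$V_j(c)=\min_{y\in\mathbb R^d}\Big\{U_j(y)+\frac{\|y-c\|^2}{2\gamma_j}\Big\},\qquad U_{j-1}(y)=\mathbb E\,V_j(y+r_{j-1}\xi).$$
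Let $\pi_j(c)$ be the minimizer in the definition of $V_j(c)$. The cascade is the random chain
$$c_0=0,\qquad y_j=\pi_j(c_j),\qquad c_{j+1}=y_j+r_j\xi_j.$$
Its value is $S(W)=V_0(0)$. Its outputs are $z(W)=y_\ell\in\mathcal W$ and the projection $u(W)=\Pi_{\mathcal W}[c_\ell]$. With $\Lambda=6\ell nG$, define also
$$\operatorname{clip}W(w)=\min_{y\in\mathcal W}\{W(y)+\Lambda\|w-y\|\}.$$
This function is convex, continuous and at most $W$.

**Lemma 3.** *For continuous convex $W,W'$ on $\mathcal W$:*

- *(a) $S(W')\le S(W)+\mathbb E\,(W'-W)(z(W))$.*
- *(b) $\|u(W)-z(W)\|\le5\ell D/T$ surely.*
- *(c) $S(W)\le S(\operatorname{clip}W)$.*
- *(d) If $W'-W$ is $2\ell G$-Lipschitz, then $\|z(W)-z(W')\|\le4\ell D/n$ under common noise. Moreover, the laws of $u(W)$ and $u(W')$ are within total variation distance $2\ell^2\sqrt d/n$.*

Part (a) supports a be-the-leader argument, and part (d) limits the number of switches. Part (c) handles drift: clipping lets the comparator move at price $\Lambda$ per unit of distance, at no loss in the learner's value.

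**Base-algorithm.** The base-learner plays the mean of the cascade and is therefore deterministic.

> **Algorithm 1: Cascade($n$)**
>
> Initialize $W=0$. For $t=1,\dots,T$:
> 1. Output $w_t=\mathbb E\,u(W)$.
> 2. Observe $f_t$ and set $W\leftarrow W+\phi_t$.
> 3. If round $t$ ends an epoch, or $t=T$, set $W\leftarrow\operatorname{clip}W$.

By Lemma 2, $W$ is convex throughout.

**Theorem 4.** *Under Assumptions 1 and 2, Cascade($n$) satisfies, for all comparators,*
$$\text{D-Regret}_T(v_{1:T})\le GD\Big(7\ell nM+16\ell^3(1+b\sqrt d)\frac Tn+8\ell b+10\ell^2\Big).$$

### 4.4 Overall Algorithm with Optimal Dependence on All Parameters

The best base-learner depends on the unknown $P_T$, and poorly tuned ones may incur a linear memory cost. Following Zhao et al. (2023), we charge each base-learner for the memory effects of its own movement and update the meta-learner lazily. Here the charge is simply the loss of the base-learner's whole trajectory.

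> **Algorithm 2: Cascade Ensemble**
>
> Run $N=3\ell+1$ base-learners: blocked OGD for $\hat M=2^0,\dots,2^{\ell-1}$, and Cascade($n$) for $n=2^0,\dots,2^{2\ell}$. Denote their outputs by $w_t^i$.
>
> Split time into $K=\lceil T/m\rceil$ blocks $I_k$ of length $m=\lfloor b\rfloor+1$. Let $p_1$ be uniform and $\beta=\sqrt{(\ln N)/K}\,/(2GDm)$.
> 1. During $I_k$, play $w_t=\sum_ip_{k,i}w_t^i$.
> 2. After $I_k$, set $p_{k+1,i}\propto p_{k,i}\exp\big(-\beta f_{I_k}(w^i_{1:T})\big)$.

**Lemma 5.** *If $m\le T$, then $F_T(w_{1:T})-F_T(w^i_{1:T})\le6GD\sqrt{(1+b)T\ln N}$ for every $i$.*

**Theorem 6.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for all comparators,*
$$\text{D-Regret}_T(v_{1:T})\le65\,\ell^2\,\mathcal R_T(P_T).$$

Since the algorithm is deterministic, the bound also holds for adaptively generated losses. Section 5 relies on this. The next theorem shows that only the factor $65\ell^2$ could be improved.

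**Theorem 7.** *Let $T,d\ge1$, $G,D>0$, $B\ge0$ and $P\in[0,D(T-1)]$. Let $\mathcal W$ be the centered ball of diameter $D$ in $\mathbb R^d$. For every randomized algorithm there are a fixed loss sequence satisfying Assumptions 1 and 2 and comparators of path length at most $P$ such that*
$$\mathbb E\,\text{D-Regret}_T(v_{1:T})\ge\mathcal R_T(P)/13.$$
*The losses are generated by a max-plus system with two states.*

**Remark 1.** Take $G=D=B=1$ and $P_T=0$. The minimax regret is $\widetilde\Theta(d^{1/4}\sqrt T)$ for $d\le T^{2/3}$ and $\widetilde\Theta(T^{2/3})$ for larger $d$. The dimension-free square-root rates known for fading memory therefore cannot extend to bounded influence. For $B=0$ we recover the memoryless rate, up to logarithms.

## 5. Online Max-plus Control

### 5.1 Problem Statement

**Problem Setting.** A state in $\mathbb R^q$ evolves as $x_t=\Phi_t(x_{t-1},w_t)$ from $x_0=0$. The cost through round $t$ is $\max_ix_t(i)$. Write $\operatorname{span}x=\max_ix(i)-\min_ix(i)$.

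**Assumption 3.** Each coordinate of $\Phi_t$ is convex in $(x,w)$, nondecreasing in $x$, and $G$-Lipschitz in $w$. Also $\Phi_t(x+c\mathbf 1,w)=\Phi_t(x,w)+c\mathbf 1$ for all real $c$. Under every decision sequence, $\operatorname{span}x_t\le B$ for all $t$.

The main example is a max-plus system,
$$\Phi_t(x,w)(i)=\max_j\{x(j)+a_t^{ij}(w)\},$$
with adversarial convex arc weights. Replacing the maximum by log-sum-exp gives another example, the forward recursion of a chain-structured model.

**Feedback.** The player sees neither $\Phi_t$ nor counterfactual trajectories. It sees only a subgradient at the realized point: a row-stochastic matrix $A_t$ and vectors $g_{t,i}$ of norm at most $G$ such that, for all $x,v,i$,
$$\Phi_t(x,v)(i)\ge\Phi_t(x_{t-1},w_t)(i)+\big(A_t(x-x_{t-1})\big)(i)+\langle g_{t,i},v-w_t\rangle.\tag{3}$$
For a max-plus system, this is one maximizing arc per coordinate together with its slope. The other arcs are censored.

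### 5.2 Reduction to OCO with Non-fading Memory

**Proposition 8.** *Under Assumption 3, the cumulative losses $F_t=\max_ix_t(i)$ satisfy Assumptions 1 and 2.*

From its feedback, the player builds a surrogate system that it knows completely. For a decision sequence $v_{1:T}$, let $\delta_0=0$ and
$$y(i)=(A_t\delta_{t-1})(i)+\langle g_{t,i},v_t-w_t\rangle,\qquad \delta_t(i)=\max\Big\{y(i),\ \max_jy(j)-2B\Big\}.\tag{4}$$
The first formula is ordinary linearization, whose span may grow without bound. The second restores bounded span while keeping $\delta_t$ below the true state difference.

### 5.3 Dynamic Policy Regret of Online Max-plus Control

The applications need two small extensions. First, the cost may include a fully observed term $F^0_T$ satisfying Assumptions 1 and 2. Second, the player's actual states need only satisfy $x_t\le\Phi_t(x_{t-1},w_t)$ and $\operatorname{span}x_t\le B$. The comparator's states $x_t^v$ follow $\Phi_t$ exactly.

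**Theorem 9.** *Under Assumption 3 and feedback (3), run Algorithm 2 with parameters $(2G,3B)$ on the cumulative losses $\max_i\delta_t(i)+F_t^0$. Then, for all comparators,*
$$\Big(\max_ix_T(i)+F^0_T(w_{1:T})\Big)-\Big(\max_ix^v_T(i)+F^0_T(v_{1:T})\Big)\le O\big(\ell^2\mathcal R_T(P_T)\big).$$

The hidden constant is absolute. In view of Theorem 7, censoring increases the minimax regret by at most a factor of $O(\ell^2)$.

**Finite-buffer Networks.** Stations form a strongly connected directed graph of diameter $\rho\ge1$. Their cumulative outputs start at zero and obey
$$Y_t(i)=\max\Big\{Y_{t-1}(i),\ \min\Big\{Y_{t-1}(i)+\kappa_{t,i}(w_t),\ \min_{e=(j,i)}\big(Y_{t-1}(j)+a_e(w_t)\big)\Big\}\Big\}.\tag{5}$$
The capacities $\kappa_{t,i}$ are adversarial and can model breakdowns or demand. The allowances $a_e$ are known. A buffer of size $s$ from $j$ to $i$ consists of an arc $(j,i)$ with allowance $0$ and an arc $(i,j)$ with allowance $s$. Tandem lines, fork-join networks and kanban loops all take this form. The outer maximum says that when a buffer is shrunk, the upstream station waits for it to drain.

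All capacities and allowances are concave, $G$-Lipschitz and $[0,C]$-valued, with $C>0$. The player observes which term attains the minimum in (5), and a supergradient of that term of norm at most $G$. If only the buffers depend on $w$, the outputs alone reveal this information. The *throughput* is $\min_iY_T(i)$.

**Corollary 10.** *With $B=\rho C$, the player's throughput is at least that of every sequence $v_{1:T}$, minus $O(\ell^2\mathcal R_T(P_T))$.*

**Perishable Inventory.** Goods last $\tau$ periods and are sold oldest first. The system starts empty. In period $t$ the player chooses a target $w_t\in[0,D]$, and stock is raised to $y_t=\max\{w_t,\text{leftover stock}\}$. An arbitrary demand $\zeta_t\ge0$ arrives, and only the sales are observed. The cost is
$$c_h(y_t-\zeta_t)^++c_p(\zeta_t-y_t)^+,$$
plus $c_o$ per expired unit.

**Corollary 11.** *Against every feasible ordering plan with stock levels $v_t\in[0,D]$, the player's regret is*
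$$O\Big((c_o+c_p+\tau c_h)\sqrt{TD(D+P_T)}\;\ell^2\Big).$$

No stochastic or non-degeneracy assumption on the demand is needed.

## 6. Conclusion

We determined the minimax dynamic policy regret of OCO with non-fading memory, up to logarithmic factors, and showed that max-plus systems admit the same rate under censored feedback. Bounded influence suffices for square-root regret, at an unavoidable price of $d^{1/4}$. It remains open to remove the logarithmic gap and to adapt to an unknown $B$. The cascade also involves $\ell$ nested expectations, and we do not know whether its guarantee can be attained in time polynomial in $d$ and $T$.

## Appendix A. Preliminaries

We use the following facts.

**(A1) OGD** (Zinkevich, 2003; in this form, Zhao et al., 2023, Appendix A.1). Over $K$ convex losses with subgradient norms at most $G'$, the regret of OGD against comparators of path length $P$ is at most $\eta G'^2K/2+(D^2+2DP)/(2\eta)$.

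**(A2) Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). If each round's losses lie in an interval of length $C$, the regret of Hedge over $K$ rounds and $N$ experts is at most $(\ln N)/\beta+\beta C^2K/8$.

**(A3) Moreau envelopes** (Moreau, 1965). Let $U$ be closed, proper and convex, with envelope $V$ and proximal map $\pi$ at parameter $\gamma$. Then $V$ is convex and $\pi$ is nonexpansive. The gradient $\nabla V(c)=(c-\pi(c))/\gamma$ is $1/\gamma$-Lipschitz and lies in $\partial U(\pi(c))$.

**(A4) Shifted balls.** Uniform laws on two balls of radius $r$, with centers at distance $\delta$, are within total variation distance $\sqrt d\,\delta/r$.

*Proof.* Let $\omega_d$ be the volume of the unit ball. Each chord parallel to the shift loses length at most $\delta$, so the distance is at most $\delta\omega_{d-1}/(r\omega_d)$. Moreover,
$$\frac{\omega_d}{\omega_{d-1}}=\int_{-1}^1(1-x^2)^{(d-1)/2}\,dx\ge\frac{2e^{-1/2}}{\sqrt d}\ge\frac1{\sqrt d}.\qquad\blacksquare$$

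**(A5) Freezing.** Given blocks of length at most $n$, let $\bar v_t$ be the comparator at the first round of the block containing $t$. By the triangle inequality, $\bar v$ has path length at most $P_T$, and $\sum_t\|v_t-\bar v_t\|\le(n-1)P_T$. Thus $F_T(\bar v)\le F_T(v)+G(n-1)P_T$.

## Appendix B. Omitted Details for Section 4

### B.1 Proof of Theorem 1

Let $X=GD\sqrt{n\hat MT}$. Since $n\hat M\le(1+(b^2T/M)^{1/3})M$, it suffices to bound the regret by $9X$. If $n\hat M>T$, the trivial bound $GDT$ does so. Otherwise there are at most $2T/n$ blocks. Apply (2) to the player and to $\bar v$, and then use (A1) and (A5):
$$\text{D-Regret}_T\le\frac{4BT}n+GnP_T+\frac{D^2M}\eta+\eta G^2nT.$$
The first term is at most $4X$ because $n^3\ge b^2T/\hat M$. The second is at most $2GDn\hat M\le2X$. The last two are at most $2X$ and $X$. ∎

### B.2 Proof of Lemma 2

Rounds are numbered within the epoch. At most $\ell$ dyadic lengths occur.

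*Convexity.* The coefficient of $\tilde f_I$ in $H_t$ is $\alpha_t(I)-\alpha_t(I^+)$, where $I^+$ is the dyadic parent of $I$. The parent is longer and ends no earlier, so this coefficient is nonnegative.

*Lipschitzness.* The increment $\phi_t$ is the sum of $e_I/|I|$ over intervals with $\max I\le t<\max I+|I|$. There is at most one such interval of each length, and $e_I$ is $2G|I|$-Lipschitz.

*Approximation.* By (2), $|e_I|\le B$ when $|I|\ge2$, since the left half of $I$ contributes no error. At time $t$, at most $\ell-1$ defects are partly released, and none belongs to a singleton. So $H_t$ is within $(\ell-1)B$ of $\sum_{I\subseteq[1,t]}e_I$.

This sum telescopes to the sum of $\tilde f_I$ over the at most $\ell$ maximal dyadic intervals in $[1,t]$. By (2), the result is within $(\ell-1)B$ of $\tilde f_{[1,t]}$, since the first interval contributes no error. Hence
$$|H_t-\tilde f_{[1,t]}|\le2(\ell-1)B.$$
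Finally, $\tilde f_{[1,t]}(w)-\tilde f_{[1,s-1]}(w)$ is the value of $f_{[s,t]}$ on a sequence that equals $w$ on $[s,t]$. By Assumption 2 it is within $B$ of $f_{[s,t]}(u_{1:T})$. The total error is at most $4(\ell-1)B+B\le4\ell B$. ∎

### B.3 Proof of Lemma 3

Primes denote the objects built from $W'$.

**(a)** Using $\pi_j(c)$ as a candidate in the minimization defining $V_j'(c)$ gives
$$(V_j'-V_j)(c)\le(U_j'-U_j)(\pi_j(c)).$$
For $j<\ell$, the right side equals $\mathbb E\,(V'_{j+1}-V_{j+1})(\pi_j(c)+r_j\xi)$. Iterating along the chain of $W$ proves (a).

**(b)** Let $\theta_j=\nabla V_j(c_j)$, so that $y_j=c_j-\gamma_j\theta_j$. For $j<\ell$, (A3) gives
$$\theta_j=\nabla U_j(y_j)=\mathbb E_\xi\,\nabla V_{j+1}(y_j+r_j\xi).$$
Thus $(\theta_j)$ is a martingale, and smoothness of $V_{j+1}$ gives
$$\|\theta_{j+1}-\theta_j\|\le2r_j/\gamma_{j+1}=4nG.$$
The noise is centered, so $\mathbb E\,z(W)=-(\sum_j\gamma_j)\theta_0$. This point lies in $\mathcal W$, and hence $\|\theta_0\|\le D/\gamma_0=nG$. Therefore, surely,
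$$\|\theta_\ell\|\le(4\ell+1)nG\le5\ell nG<\Lambda.\tag{6}$$
Since $z(W)\in\mathcal W$ and projection is nonexpansive,
$$\|u(W)-z(W)\|\le\|c_\ell-y_\ell\|=\gamma_\ell\|\theta_\ell\|\le5\ell\,2^{-\ell}D\le5\ell D/T.$$

**(c)** Let $\bar W=\operatorname{clip}W$, and let $z$ be any realization of $z(\bar W)$. By (A3) and (6), there is a vector $\theta$ with $\|\theta\|<\Lambda$ such that $\bar W(y)\ge\bar W(z)+\langle\theta,y-z\rangle$ on $\mathcal W$. Let $y$ attain the minimum defining $\bar W(z)$. Then
$$\bar W(z)-\Lambda\|y-z\|=W(y)\ge\bar W(y)\ge\bar W(z)-\|\theta\|\,\|y-z\|.$$
This forces $y=z$, so $W(z)=\bar W(z)$. Applying (a) along the chain of $\bar W$ gives $S(W)\le S(\bar W)$.

**(d)** Put $L=2\ell G$. Suppose $U_j'-U_j$ is $L$-Lipschitz on the common domain, as it is for $j=\ell$. Let $y=\pi_j(c)$ and $y'=\pi_j'(c)$. Adding the strong convexity inequalities at these two minimizers gives
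$$\|y-y'\|^2/\gamma_j\le(U_j'-U_j)(y)-(U_j'-U_j)(y')\le L\|y-y'\|.$$
Hence
$$\|\pi_j(c)-\pi_j'(c)\|\le\gamma_jL\qquad\text{for all }c.\tag{7}$$
By (A3), $\|\nabla V_j'-\nabla V_j\|\le L$ everywhere. Thus $V_j'-V_j$ is $L$-Lipschitz, and so is its average $U'_{j-1}-U_{j-1}$. By induction, (7) holds for every $j$.

Under common noise, nonexpansiveness and (7) give
$$\|z(W)-z(W')\|\le L\sum_j\gamma_j\le4\ell D/n.$$
For total variation, couple the two chains one stage at a time. If they agree at $c_j$, then by (7) and (A4) they can be made to agree at $c_{j+1}$ except with probability $\sqrt d\,\gamma_jL/r_j=2\ell\sqrt d/n$. There are $\ell$ such stages, and both outputs are the same function of $c_\ell$. ∎

### B.4 Proof of Theorem 4

Fix the loss sequence. Let $W_t$ be the potential used in round $t$, and let $W_t^+=W_t+\phi_t$. Let $K\le T/n+1$ be the number of epochs.

**Bounding the Switching Cost.** Construct random points $u_t$ with the laws of $u(W_t)$ by coupling consecutive laws maximally. By Lemma 3(d), consecutive points in one epoch differ with probability at most $2\ell^2\sqrt d/n$. Cut time at every switch and every epoch boundary. Since $w_t=\mathbb E\,u_t$, Jensen's inequality and Lemma 2 give
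$$F_T(w_{1:T})\le\mathbb E\,F_T(u_{1:T})\le\sum_t\mathbb E\,\phi_t(u_t)+4\ell B\Big(K+\frac{2\ell^2\sqrt d\,T}n\Big).\tag{8}$$

**Bounding the Surrogate Loss.** By Lemma 3(b,d) and the Lipschitzness of $\phi_t$,
$$\mathbb E\,\phi_t(u_t)\le\mathbb E\,\phi_t(z(W_t^+))+2\ell G\Big(\frac{5\ell D}T+\frac{4\ell D}n\Big).$$
Lemma 3(a), applied along the chain of $W_t^+$, gives $\mathbb E\,\phi_t(z(W_t^+))\le S(W_t^+)-S(W_t)$. We also have $S(W_t^+)\le S(W_{t+1})$: the two potentials are equal within an epoch, and Lemma 3(c) applies at its end. Finally, $S(W_{T+1})-S(0)\le\max W_{T+1}$ by Lemma 3(a). Summing over $t$,
$$\sum_t\mathbb E\,\phi_t(u_t)\le\max_{\mathcal W}W_{T+1}+10\ell^2GD+8\ell^2GD\,\frac Tn.\tag{9}$$

**Bounding the Final Potential.** Let $W^{(k)}$ be the potential at the start of epoch $k$. Let $H^{(k)}$ be the sum of that epoch's surrogate losses, and let $\bar v_k$ be its frozen comparator. The definition of clipping gives, for every $w$,
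$$W^{(k+1)}(w)\le W^{(k)}(\bar v_k)+H^{(k)}(\bar v_k)+\Lambda\|w-\bar v_k\|.$$
Unroll this inequality, and then use Lemma 2 and (A5):
$$\max_{\mathcal W}W_{T+1}\le\sum_kH^{(k)}(\bar v_k)+\Lambda(D+P_T)\le F_T(v_{1:T})+4\ell BK+7\ell nGDM.\tag{10}$$
Combining (8)–(10), the regret is at most
$$GD\Big(7\ell nM+\big(8\ell^2+8\ell b+8\ell^3b\sqrt d\big)\frac Tn+8\ell b+10\ell^2\Big).$$
This implies the stated bound. ∎

### B.5 Proof of Lemma 5

Compare two base-learners on a block. Giving them a common past changes the loss by at most $B$. With a common past, their losses differ by at most $GDm$. Since $B\le GDm$, the block losses lie in an interval of length $C=2GDm$.

It follows that $p_{k+1,i}\ge e^{-\beta C}p_{k,i}$. So there is a random index sequence $i_k\sim p_k$ that switches with probability at most $\beta C$ per block. Let $u_t=w_t^{i_k}$ for $t\in I_k$, so that $w_t=\mathbb E\,u_t$. Apply Assumption 2 to each run of a constant index after the first. With Jensen's inequality, this gives
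$$F_T(w_{1:T})\le\sum_{k,i}p_{k,i}\,f_{I_k}(w^i_{1:T})+B\beta CK.$$
By (A2) and $B\le C/2$, the excess over any base-learner is at most
$$\frac{\ln N}\beta+\beta C^2K=2C\sqrt{K\ln N}.$$
Now use $K\le2T/m$ and $m\le1+b$. ∎

### B.6 Proof of Theorem 6

We may assume $\mu M\le T$. Write $\mathcal R=GD\sqrt{\mu MT}$.

If $\mu=1+(b^2T/M)^{1/3}$, one of the blocked learners has regret at most $9\mathcal R$ by Theorem 1.

Otherwise $\mu=1+b\sqrt d$. Choose a power of two $n$ with $n\le\ell\sqrt{\mu T/M}<2n$. It belongs to the pool because $1\le n\le\ell T\le2^{2\ell}$. By Theorem 4 and (1), Cascade($n$) has regret at most $(7+32+8+10)\ell^2\mathcal R$.

In both cases, Lemma 5 and (1) add at most $6\sqrt{\ln(3\ell+1)}\,\mathcal R\le8\ell^2\mathcal R$. ∎

### B.7 Proof of Theorem 7

Let $M=1+P/D$ and $Q=\lfloor M\rfloor$. Suppose the positive integers $n$ and $d'\le d$ satisfy
$$n-1\le b\sqrt{d'},\qquad Qnd'\le T.\tag{11}$$

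**Construction.** Let $k=\lfloor T/(Qnd')\rfloor$. Form $Q$ segments, each containing $k$ blocks of length $n$ for every coordinate $i\le d'$. Give each block an independent uniform sign $\sigma$. The state has two coordinates, indexed by $s\in\{+1,-1\}$. In a block for coordinate $i$, put $y(s)=x_{t-1}(s)+sG\,w_t(i)$ and
$$x_t(s)=\begin{cases}\max\{y(s),\ y(-s)-B\}&\text{before the block's last round},\\ y(\sigma)&\text{in its last round}.\end{cases}$$
Leftover rounds keep the state unchanged. This system satisfies Assumption 3, so Proposition 8 applies. The two coordinates are equal at every block boundary.

**The Player.** The player's loss on a block is at least $\sigma G\sum_tw_t(i)$. All its decisions in the block are independent of $\sigma$, so its expected total loss is nonnegative.

**The Comparator.** Let $a=D/(2\sqrt{d'})$. In each segment, set coordinate $i\le d'$ to $\pm a$, with sign opposite to the sum of that coordinate's $k$ signs. Set the other coordinates to zero. These points lie in $\mathcal W$, and the path length is at most $(Q-1)D\le P$.

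By (11), $2G(n-1)a\le B$, so the first term attains the maximum throughout. The comparator's loss on a block is therefore exactly $\sigma Gn\,v(i)$. A sum of $k$ independent signs has expected absolute value at least $\sqrt{k/2}$ (Szarek, 1976). Since $k\ge T/(2Qnd')$, the expected regret is at least
$$Qd'\,Gna\sqrt{k/2}\ \ge\ \tfrac14GD\sqrt{nQT}.$$

**Choice of Parameters.** Let
$$\nu=\min\big\{b\sqrt d,\ (b^2T/Q)^{1/3},\ T/Q\big\},\qquad n=\max\{1,\lfloor\nu/2\rfloor\}.$$
If $n=1$, take $d'=1$. Otherwise take $d'=\lceil n^2/b^2\rceil\le d$, for which
$$nd'\le\frac{n^3}{b^2}+n\le\frac T{8Q}+\frac T{2Q}.$$
In both cases (11) holds. Also $n\ge(1+\nu)/5\ge\min\{\mu,T/M\}/5$ and $Q\ge M/2$. The expected regret is thus at least $\mathcal R_T(P)/(4\sqrt{10})\ge\mathcal R_T(P)/13$. Some fixed choice of signs attains this bound. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Proof of Proposition 8

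By induction, each coordinate of $x_t$ is convex in $w_{1:t}$, because $\Phi_t$ is convex and nondecreasing in $x$. So $F_t$ is convex.

A monotone map that commutes with adding constants is nonexpansive in $\|\cdot\|_\infty$, as one sees by applying it to $x\le x'+\|x-x'\|_\infty\mathbf 1$. Therefore $\|x_t-x_t'\|_\infty\le G\sum_{s\le t}\|w_s-w_s'\|$, which completes Assumption 1.

Now let two sequences agree on $[s,t]$. Their normalized states $x_{s-1}-F_{s-1}\mathbf 1$ lie in $[-B,0]^q$, so they differ by at most $B$. The same nonexpansive maps are then applied to both. Hence their values of $F_t-F_{s-1}$ differ by at most $B$. ∎

### C.2 Proof of Theorem 9

If $\mu M>T$, monotonicity and Lipschitzness bound the regret by $2GDT$. So assume $\mu M\le T$.

The system (4) satisfies Assumption 3 with parameters $(G,2B)$. By Proposition 8, the losses given to Algorithm 2 satisfy Assumptions 1 and 2 with parameters $(2G,3B)$. Each is known at the end of its round. Theorem 6 holds for every such sequence, including the one generated during this run. Since $\delta_t=0$ along the played sequence, it gives
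$$F_T^0(w_{1:T})-\max_i\delta_T(i)-F_T^0(v_{1:T})\le O\big(\ell^2\mathcal R_T(P_T)\big),\tag{12}$$
where $\delta$ is evaluated on $v_{1:T}$.

Let $\Delta_t=x_t^v-x_t$, so that $\operatorname{span}\Delta_t\le2B$. We claim that $\Delta_t\ge\delta_t$. This holds at $t=0$. If it holds at $t-1$, then (3), $A_t\ge0$ and $x_t\le\Phi_t(x_{t-1},w_t)$ give $\Delta_t\ge y$, with $y$ as in (4). The span bound then gives $\Delta_t(i)\ge\max_jy(j)-2B$, which proves the claim. Consequently,
$$\max_ix_T^v(i)-\max_ix_T(i)\ge\min_i\Delta_T(i)\ge\max_i\delta_T(i)-2B.$$
Combine this with (12), and absorb $2B$ using (1). ∎

### C.3 Proof of Corollary 10

Let $\widetilde Y$ follow (5) without the outer maximum. Both recursions are monotone, commute with adding constants, and are $G$-Lipschitz in $w_t$. In particular, the regret is at most $GDT$, so we may assume $\mu M\le T$.

**Both Spans Are at Most $B$.** For (5), induction gives $Y_t(i)\le Y_t(j)+C$ on every arc $(j,i)$, so the span is at most $\rho C$.

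For $\widetilde Y$ and $t<\rho$, all coordinates lie in $[0,tC]$. For $t\ge\rho$, start at a smallest coordinate and trace minimizing terms back for $\rho$ rounds. The weights are nonnegative, so we reach some $j$ with $\widetilde Y_{t-\rho}(j)\le\min\widetilde Y_t$. Every station is reachable from $j$ in exactly $\rho$ steps, using capacity terms as self-loops. Hence $\max\widetilde Y_t\le\min\widetilde Y_t+\rho C$.

Thus $-\widetilde Y$ satisfies Assumption 3, and the actual states $x_t=-Y_t$ meet the conditions of Theorem 9. That theorem compares the player with the throughput of $\widetilde Y$ under any comparator.

**Comparing the Two Recursions.** From the zero state and under a constant decision, $\widetilde Y$ is nondecreasing. Indeed, this holds in the first round, and inductively
$$\widetilde Y_{t-1}(j)+a_e\ge\widetilde Y_{t-2}(j)+a_e\ge\widetilde Y_{t-1}(i)\qquad\text{for every arc }e=(j,i).$$
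So the two recursions coincide in this case.

Freeze $v$ on blocks of length $n=\lceil\sqrt{bT/M}\rceil$. On each block, and in either recursion, the throughput gained lies between its value from the zero state and that value plus $B$. By (A5), the throughput of $Y$ under $v$ therefore exceeds that of $\widetilde Y$ under $\bar v$ by at most
$$G(n-1)P_T+B\lceil T/n\rceil\le2GD\sqrt{bMT}+B.$$
By (1), this is at most $3\mathcal R_T(P_T)$. Apply Theorem 9 to $\bar v$. ∎

### C.4 Proof of Corollary 11

**The Max-plus System.** Let $Z_t$ be the total waste through period $t$. For $j=1,\dots,\tau$, let $x_t(j)$ be $Z_{t-1}$ plus the stock that was received by period $t-j+1$ and remains after the sales of period $t$. Then $x_t(\tau)=Z_t$ and $\operatorname{span}x_t\le D$. Selling oldest first gives
$$\begin{aligned}x_t(1)&=\max\{x_{t-1}(\tau),\ x_{t-1}(\tau)+w_t-\zeta_t,\ x_{t-1}(1)-\zeta_t\},\\ x_t(j)&=\max\{x_{t-1}(\tau),\ x_{t-1}(j-1)-\zeta_t\}\qquad(j\ge2).\end{aligned}$$
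Define
$$\psi_t(w)=c_h(w-\zeta_t)^++c_p(\zeta_t-w)^+,\qquad X_t=c_ox_t+\sum_{s\le t}\psi_s(w_s)\mathbf 1,$$
$$F_t^0(w_{1:t})=c_h\sum_{s\le t}\Big(\max_{(s-\tau)^+<r\le s}w_r-w_s\Big).$$
Take $G=c_o+c_p+\tau c_h$ and $B=GD$. Then $X_t$ satisfies Assumption 3. The loss $F^0$ is convex, and each decision enters at most $\tau$ of its terms, so it satisfies Assumptions 1 and 2. Here $d=b=1$, so $\mu\le2$.

**Feedback.** If sales are below $y_t$, they reveal $\zeta_t$. Otherwise $\zeta_t\ge y_t\ge w_t$. In that case $x_{t-1}(\tau)$ attains every maximum above, and $-c_p\in\partial\psi_t(w_t)$. Feedback (3) is therefore available in both cases.

**Costs.** If $y_t>0$, the last positive order was placed in some period $r>t-\tau$, and $y_t\le y_r=w_r$. Since $\psi_t(y_t)\le\psi_t(w_t)+c_h(y_t-w_t)$, the player's cost is at most $\max X_T+F_T^0(w_{1:T})$.

A feasible plan is reproduced by using its stock levels $v_t$ as targets. Its cost is at least $\max X_T^v-c_oD$, and $F_T^0(v_{1:T})\le c_h\tau P_T$. Theorem 9 now bounds the regret by
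$$O\big(\ell^2GD\sqrt{MT}\big)+c_oD+c_h\tau P_T.$$
The last two terms sum to at most $GDM\le GD\sqrt{MT}$. ∎
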